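# The Matrix-Vector Complexity of Sparse Nonnegative Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Quadratic programs with nonnegativity constraints often have sparse solutions, and they are often solved by methods that use their matrix only to multiply vectors. In this article, we determine, up to logarithmic factors, how many such products a sparse solution requires. For any convex problem in $n$ variables whose solution has $s$ nonzero elements, a randomized multiplicative update reaches normalized accuracy $\epsilon$ after $O(s\log^2 n\,\log(n/\epsilon))$ products. No condition number, margin, or incoherence assumption is involved. The bound follows from a general principle: a convex quadratic can be brought down to its best value on any $N$ given points with a number of products logarithmic in $N$. We also prove that $\Omega(s)$ products are necessary, and that $\Omega(n)$ queries are necessary even for $s=1$ if the algorithm is deterministic or the objective is merely smooth and convex. These results concern oracle complexity; the arithmetic between products is exponential in $s$.**

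## 1 Introduction

Nonnegativity constraints produce sparsity in many problems of learning and signal processing. A large margin classifier is determined by its support vectors, and a reverberant signal is often explained by a few echoes. It is natural to hope that the cost of such problems is set by the size of the answer.

We study this question for nonnegative quadratic programming (NQP):

$$
\text{minimize}\quad F(\mathbf v)=\tfrac12\mathbf v^T\mathbf A\mathbf v+\mathbf b^T\mathbf v\qquad\text{subject to}\quad \mathbf 0\le\mathbf v\le\boldsymbol\ell. \tag{1.1}
$$

Here $\mathbf A$ is a positive semidefinite $n\times n$ matrix with $n\ge2$. If the problem has no upper bounds, $\boldsymbol\ell$ can be any positive vector that bounds the solution. An algorithm is given $\mathbf b$, $\boldsymbol\ell$, a number $W\ge\max_iA_{ii}\ell_i^2$, and an accuracy $\epsilon\in(0,W]$. It learns about $\mathbf A$ only through products $\mathbf A\mathbf v$ with vectors of its choice or, equivalently, through gradients of $F$. Arithmetic is exact, and we count products. A vector is *$s$-sparse* if it has at most $s$ nonzero elements.

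Sha, Lin, Saul, and Lee (2007) solved equation 1.1 by splitting $\mathbf A=\mathbf A^+-\mathbf A^-$ into its positive and negative elements and iterating

$$
v_i\leftarrow\min\left\{\ell_i,\ \frac{-b_i+\sqrt{b_i^2+4(\mathbf A^+\mathbf v)_i(\mathbf A^-\mathbf v)_i}}{2(\mathbf A^+\mathbf v)_i}\,v_i\right\}. \tag{1.2}
$$

Part of their motivation was that multiplicative rules do well when the solution is sparse (Kivinen & Warmuth, 1997). They proved convergence and left the rate open. Behind that question lies a more basic one: is sparsity enough, by itself, to let any method finish after few products?

Existing guarantees depend on something besides sparsity. Accelerated and greedy methods take a number of steps polynomial in $1/\epsilon$ (Nesterov, 1983; Clarkson, 2010). So do the improved methods for nonnegative data (J. Diakonikolas, Li, Padmanabhan, & Song, 2022) and for quadratics on the $\ell_1$ ball (Ouyang, 2026). Bounds logarithmic in $1/\epsilon$ involve a growth constant or a restricted condition number (Lu & Yang, 2023; Agarwal, Negahban, & Wainwright, 2012), and without sparsity such dependence is unavoidable (Dereziński, Epperly, & Meyer, 2026). Clarkson's (1995) sampling method has no condition number, but it needs the subproblems to have sparse solutions too. The closest result that assumes sparsity only at the optimum concerns entry queries to zero-sum games (Maiti, Boczar, Jamieson, & Ratliff, 2023). For general $\mathbf A$ at high accuracy, we know of no earlier bound better than the $n$ products that reveal the whole matrix.

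The constraints are the source of the difficulty. Without them, the solution satisfies $\mathbf A\mathbf v=-\mathbf b$, and each product is a linear measurement of it, as in compressed sensing (Candès, Romberg, & Tao, 2006). With them, $\mathbf A\mathbf v+\mathbf b$ is an unknown and generally dense vector of Lagrange multipliers. If a factorization $\mathbf A=\mathbf M^T\mathbf M$ were available, one could sketch $\mathbf M$ and approximate the quadratic form on all sparse vectors (Pilanci & Wainwright, 2016; Mai et al., 2023). Products with $\mathbf A$ do not directly supply such a sketch.

In this article, we show that sparsity is nevertheless enough. With

$$
O\big(s\log^2n\,\log(nW/\epsilon)\big) \tag{1.3}
$$

products, a randomized algorithm comes within $\epsilon$ of the best $s$-sparse feasible vector. This is a case of a theorem about arbitrary finite sets of candidate solutions. Given any prior distribution on the candidates, the cost of matching one of them is logarithmic in the inverse of its prior probability. The cost of convex quadratic programming is thus bounded by the description length of the answer, whatever form the description takes.

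Three lower bounds complete the picture. The linear dependence on $s$ is optimal. Deterministic methods, including equation 1.2, need $\Omega(n)$ products even when $s=1$. For smooth convex functions that are not quadratic, randomized methods also need $\Omega(n)$ queries when $s=1$. The last two bounds hold at inverse polynomial accuracy, where equation 1.3 is $O(\log^3n)$, so both separations are exponential.

Our algorithm maintains a weight for every candidate, as in the halving algorithm (Littlestone, 1988), and is not meant as a practical solver. It combines Frank-Wolfe steps (Frank & Wolfe, 1956) on a reduced convex hull (Bennett & Bredensteiner, 2000) with a random probe of the covariance of the candidates. The probe and the trace potential used to analyze it are borrowed from outlier filtering in robust statistics (Dong, Hopkins, & Li, 2019; Jambulapati, Li, & Tian, 2020; I. Diakonikolas, Kane, Pensia, & Pittas, 2022). The new observation is that the eigenvalue that limits the accuracy of the Frank-Wolfe steps also measures the curvature that the probe can certify. The two effects have the same scale, so no condition number appears.

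Section 2 describes the algorithm, and section 3 proves the upper bounds. Section 4 proves the lower bounds. Section 5 gives applications, and section 6 discusses what remains open.

## 2 Algorithm

We first state the updates for an arbitrary set of candidates. We then explain their form and choose the candidates for NQP. Throughout, $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^T\mathbf A\mathbf v$.

**2.1 Updates on Candidates.** Let $X\subset\mathbb R^n$ be finite, let $\pi$ be a probability distribution on $X$, and fix a tolerance $\epsilon>0$. The algorithm keeps weights $w(\mathbf x)$, initially equal to $\pi(\mathbf x)$. We write

$$
M=\sum_{\mathbf x}w(\mathbf x),\qquad\mu=\frac wM,\qquad\bar{\mathbf x}=\sum_{\mathbf x}\mu(\mathbf x)\,\mathbf x,\qquad\boldsymbol\Sigma=\sum_{\mathbf x}\mu(\mathbf x)(\mathbf x-\bar{\mathbf x})(\mathbf x-\bar{\mathbf x})^T. \tag{2.1}
$$

The reduced convex hull of the candidates is

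$$
P=\Big\{\sum_{\mathbf x}\nu(\mathbf x)\,\mathbf x\ :\ 0\le\nu\le2\mu,\ \ \sum_{\mathbf x}\nu(\mathbf x)=1\Big\}. \tag{2.2}
$$

Let $\mathbf a(\mathbf v)$ minimize $\nabla F(\mathbf v)^T\mathbf a$ over $\mathbf a\in P$. It is found by sorting the candidates by $\nabla F(\mathbf v)^T\mathbf x$ and averaging the lower half of the mass. Define

$$
\operatorname{gap}(\mathbf v)=\nabla F(\mathbf v)^T(\mathbf v-\mathbf a(\mathbf v)),\qquad m=\lceil\tfrac12\log_2n\rceil.
$$

One *round* consists of three steps.

1. **Center.** Set $\mathbf c_1=\mathbf a(\bar{\mathbf x})$ and $\mathbf c_{j+1}=\mathbf c_j+\frac1{32}(\mathbf a(\mathbf c_j)-\mathbf c_j)$. Let $\mathbf c$ be the point with the smallest gap among $\mathbf c_1,\dots,\mathbf c_{256}$.

2. **Probe.** Draw $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, and compute $\mathbf z=(\boldsymbol\Sigma\mathbf A)^m\boldsymbol\xi$ and $\mathbf A\mathbf z$.

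3. **Update.** Form the function

$$
G(\mathbf x)=F(\mathbf c)+\nabla F(\mathbf c)^T(\mathbf x-\mathbf c)+\frac{\big(\mathbf z^T\mathbf A(\mathbf x-\mathbf c)\big)^2}{2\,\mathbf z^T\mathbf A\mathbf z}, \tag{2.3}
$$

omitting the last term if $\mathbf A\mathbf z=\mathbf 0$, and apply the multiplicative update

$$
w(\mathbf x)\leftarrow\mathbb 1\big[G(\mathbf x)<F(\mathbf c)-\epsilon\big]\;w(\mathbf x). \tag{2.4}
$$

A candidate is *removed* when its weight is set to zero and *survives* while its weight is positive. Rounds continue as long as some candidate survives. At any time, the *current estimate* $\hat{\mathbf v}$ is the center with the smallest value of $F$ so far. It lies in the convex hull of $X$.

A round uses at most $m+258=O(\log n)$ products. In particular, once $\mathbf A\mathbf c$ and $\mathbf A\mathbf z$ are known, $G$ can be evaluated at every candidate without further products.

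**2.2 Role of the Probe.** Without the last term of equation 2.3, the update is an ordinary cutting plane. For the uniform distribution on a convex body, any plane through the centroid cuts off a constant fraction of the mass (Grünbaum, 1960). For a general distribution, the best choice of point guarantees only a fraction $1/(n+1)$ (see Basu & Oertel, 2017). Sparse vectors are a bad case: a plane through the centroid of the $n$ coordinate vectors may remove just one of them.

The probe repairs this. Because $\mathbf c$ has a small gap, either the linear term removes half of the mass, or the candidates that it spares are only slightly downhill from $\mathbf c$ on average. In the second case, the curvature along one random direction is enough to remove many of them, or else to remove those that are farthest out.

**2.3 Candidates for NQP.** For equation 1.1, let $g=\lceil\sqrt{nW/\epsilon}\rceil$, and let $X$ be the grid of vectors with $x_i\in\{0,\ell_i/g,\dots,\ell_i\}$. We give a grid point with $j$ nonzero elements a prior probability proportional to $(ng)^{-j}$. The normalizing constant is $(1+1/n)^n\le e$, so

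$$
\pi(\mathbf x)\ge e^{-1}(ng)^{-s}\quad\text{for every $s$-sparse }\mathbf x\in X. \tag{2.5}
$$

We run the updates with tolerance $\epsilon/2$. This prior does not depend on $s$. If $s$ is known, one can restrict it to the $s$-sparse grid points, which leaves $(nW/\epsilon)^{O(s)}$ candidates.

## 3 Convergence Analysis

In this section, we bound the number of rounds needed to match any given candidate. We then specialize the bound to sparse solutions.

**3.1 Outline of the Proof.** A candidate is removed only when the current estimate is nearly as good as it is. It therefore suffices to show that a set of appreciable prior mass cannot survive for long. We show that each round, in expectation, removes a constant fraction of either the mass or a measure of the spread of the candidates. Once the spread is small compared with $\epsilon$, it is always the mass that falls.

Fix the weights at the start of a round. The following quantities are used only in the analysis:

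$$
\mathbf y_{\mathbf v}=\mathbf A^{1/2}(\mathbf v-\bar{\mathbf x}),\qquad\mathbf B=\mathbf A^{1/2}\boldsymbol\Sigma\mathbf A^{1/2}=\sum_{\mathbf x}\mu(\mathbf x)\,\mathbf y_{\mathbf x}\mathbf y_{\mathbf x}^T,\qquad\Lambda=\lambda_{\max}(\mathbf B). \tag{3.1}
$$

Let $q=2m+2$, so that $2n\le2^q$. Define the spread $T$ and the score $S$ by

$$
T=\operatorname{tr}\mathbf B^q,\qquad S(\mathbf v)=\mathbf y_{\mathbf v}^T\mathbf B^{q-1}\mathbf y_{\mathbf v}. \tag{3.2}
$$

Note that $\sum_{\mathbf x}\mu(\mathbf x)\mathbf y_{\mathbf x}=\mathbf 0$ and $\sum_{\mathbf x}\mu(\mathbf x)S(\mathbf x)=T$.

**3.2 Properties of the Center.** The first lemma shows that removal is safe.

**Lemma 1.** *If $\mathbf x$ is removed in a round with center $\mathbf c$, then $F(\mathbf c)\le F(\mathbf x)+\epsilon$.*

**Proof.** By the Cauchy-Schwarz inequality, the last term of equation 2.3 is at most $\frac12\|\mathbf x-\mathbf c\|_{\mathbf A}^2$. Hence $G(\mathbf x)\le F(\mathbf x)$. A removed candidate has $G(\mathbf x)\ge F(\mathbf c)-\epsilon$. ∎

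The second lemma shows that a fixed number of Frank-Wolfe steps makes the gap small relative to $\Lambda$.

**Lemma 2.** *The center satisfies $S(\mathbf c)\le T$ and $\operatorname{gap}(\mathbf c)\le\Lambda/8$.*

**Proof.** Let $\mathbf v\in P$ have coefficients $\nu$. Then $\mathbf y_{\mathbf v}=\sum_{\mathbf x}(\nu(\mathbf x)-\mu(\mathbf x))\mathbf y_{\mathbf x}$, and $|\nu-\mu|\le\mu$. For every vector $\mathbf u$, it follows that

$$
(\mathbf u^T\mathbf y_{\mathbf v})^2\le\Big(\sum_{\mathbf x}\mu(\mathbf x)\,|\mathbf u^T\mathbf y_{\mathbf x}|\Big)^2\le\mathbf u^T\mathbf B\mathbf u.
$$

Thus $\mathbf y_{\mathbf v}\mathbf y_{\mathbf v}^T\preceq\mathbf B$. This gives $S(\mathbf v)\le T$ and $\|\mathbf v-\bar{\mathbf x}\|_{\mathbf A}^2\le\Lambda$. Since every $\mathbf c_j$ lies in $P$, the first claim follows. Moreover, any two points of $P$ are at squared distance at most $4\Lambda$ in the seminorm $\|\cdot\|_{\mathbf A}$.

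By the definition of $\mathbf c_1$ and the convexity of $F$,

$$
F(\mathbf c_1)\le F(\bar{\mathbf x})+\min_{\mathbf v\in P}\nabla F(\bar{\mathbf x})^T(\mathbf v-\bar{\mathbf x})+\frac\Lambda2\le\min_PF+\frac\Lambda2.
$$

With $t=1/32$, each subsequent step satisfies

$$
F(\mathbf c_{j+1})\le F(\mathbf c_j)-t\operatorname{gap}(\mathbf c_j)+2t^2\Lambda.
$$

Summing over $j=1,\dots,256$ and using $F(\mathbf c_{257})\ge\min_PF$, we obtain

$$
\operatorname{gap}(\mathbf c)\le\frac{\Lambda}{512\,t}+2t\Lambda=\frac\Lambda8.\qquad∎
$$

**3.3 Effect of the Probe.** Let

$$
h(\mathbf x)=\nabla F(\mathbf c)^T(\mathbf x-\mathbf c),\qquad Y=\{\mathbf x\in X:h(\mathbf x)<-\epsilon\}.
$$

No candidate outside $Y$ survives the round. If $\mu(Y)\le1/2$, the mass is therefore at least halved. The next lemma, which is the main step of the proof, treats the other case.

**Lemma 3.** *Suppose that $\mu(Y)>1/2$. Then $\Lambda>8\epsilon$. Moreover, let $R$ be the random set of candidates removed in the round, and let*

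$$
\alpha=\frac1T\sum_{\mathbf x\in R}\mu(\mathbf x)S(\mathbf x),\qquad\beta=\mu(R).
$$

*Then $\mathbb E[\alpha+\beta]\ge1/24$.*

**Proof.** The conditional distribution $\mu(\cdot\mid Y)$ is bounded by $2\mu$, so its mean lies in $P$. Hence

$$
\epsilon<\frac1{\mu(Y)}\sum_{\mathbf x\in Y}\mu(\mathbf x)|h(\mathbf x)|\le\operatorname{gap}(\mathbf c)\le\frac\Lambda8. \tag{3.3}
$$

This proves the first claim and shows that $T>0$.

The vector $\boldsymbol\zeta=\mathbf A^{1/2}\mathbf z=\mathbf B^m\mathbf A^{1/2}\boldsymbol\xi$ is a centered gaussian with covariance $\mathbf B^{q-1}$. Define the response of a candidate by

$$
r(\mathbf x)=\mathbf z^T\mathbf A(\mathbf x-\mathbf c)=\boldsymbol\zeta^T(\mathbf y_{\mathbf x}-\mathbf y_{\mathbf c}).
$$

Since $\mathbf c$ is chosen before $\boldsymbol\xi$ is drawn, $r(\mathbf x)$ is a centered gaussian. By lemma 2, its variance satisfies

$$
\sigma^2(\mathbf x)=(\mathbf y_{\mathbf x}-\mathbf y_{\mathbf c})^T\mathbf B^{q-1}(\mathbf y_{\mathbf x}-\mathbf y_{\mathbf c})\le2S(\mathbf x)+2T. \tag{3.4}
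$$

The average variance is

$$
V=\sum_{\mathbf x}\mu(\mathbf x)\sigma^2(\mathbf x)=T+S(\mathbf c)\ge T.
$$

We first show that the survivors account for at most half of $V$. By equations 2.3 and 2.4, a survivor lies in $Y$ and has $r(\mathbf x)^2\le2\|\boldsymbol\zeta\|^2|h(\mathbf x)|$. Equation 3.3 then gives

$$
\mathbb E\sum_{\mathbf x\notin R}\mu(\mathbf x)\,r(\mathbf x)^2\le\frac\Lambda4\,\mathbb E\|\boldsymbol\zeta\|^2=\frac\Lambda4\operatorname{tr}\mathbf B^{q-1}. \tag{3.5}
$$

Now $\Lambda\le T^{1/q}$, and Hölder's inequality gives $\operatorname{tr}\mathbf B^{q-1}\le n^{1/q}T^{1-1/q}$. Since $n^{1/q}\le2$, the right side of equation 3.5 is at most $T/2\le V/2$.

The removed candidates therefore account for at least $V/2$. Let $\rho(\mathbf x)=\Pr[\mathbf x\in R]$. Using $\mathbb E\,r(\mathbf x)^4=3\sigma^4(\mathbf x)$ and applying the Cauchy-Schwarz inequality twice,

$$
\frac V2\le\sum_{\mathbf x}\mu(\mathbf x)\,\mathbb E\big[r(\mathbf x)^2\,\mathbb 1[\mathbf x\in R]\big]\le\sum_{\mathbf x}\mu(\mathbf x)\sigma^2(\mathbf x)\sqrt{3\rho(\mathbf x)}\le\Big(3V\sum_{\mathbf x}\mu(\mathbf x)\sigma^2(\mathbf x)\rho(\mathbf x)\Big)^{1/2}.
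$$

Together with equation 3.4, this yields

$$
\frac T{12}\le\frac V{12}\le\sum_{\mathbf x}\mu(\mathbf x)\sigma^2(\mathbf x)\rho(\mathbf x)\le2T\,\mathbb E[\alpha+\beta].\qquad∎
$$

**3.4 Global Convergence.** To turn a loss of score into a loss of spread, we use a standard trace inequality.

**Lemma 4.** *If $\mathbf 0\preceq\mathbf B'\preceq\mathbf B$, then $\operatorname{tr}(\mathbf B')^q\le\operatorname{tr}(\mathbf B'\mathbf B^{q-1})$.*

**Proof.** Let $\mathbf u_j$ be an orthonormal eigenbasis of $\mathbf B'$, with eigenvalues $\lambda_j$. By Jensen's inequality,

$$
\mathbf u_j^T\mathbf B^{q-1}\mathbf u_j\ge(\mathbf u_j^T\mathbf B\mathbf u_j)^{q-1}\ge\lambda_j^{q-1}.
$$

Multiply by $\lambda_j$ and sum over $j$. ∎

For a fixed $p\in(0,1]$, we combine mass and spread in the potential

$$
\Psi=M\,\big[\operatorname{tr}(M\mathbf B)^q+(p\epsilon)^q\big], \tag{3.6}
$$

with $\Psi=0$ when no candidate survives.

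**Lemma 5.** *If $M\ge p$ at the start of a round, then the potential $\Psi'$ after the round satisfies $\mathbb E\,\Psi'\le\frac{47}{48}\Psi$.*

**Proof.** The matrix $M\mathbf B$ is the weighted scatter matrix of the points $\mathbf A^{1/2}\mathbf x$ about their mean. Write the corresponding matrix after the round as $M\mathbf B'$, with the old value of $M$. Scatter about the mean is smaller, in the semidefinite order, than scatter about any other point. Hence

$$
\mathbf B'\preceq\sum_{\mathbf x\notin R}\mu(\mathbf x)\,\mathbf y_{\mathbf x}\mathbf y_{\mathbf x}^T\preceq\mathbf B,
$$

and lemma 4 gives

$$
\operatorname{tr}(\mathbf B')^q\le\sum_{\mathbf x\notin R}\mu(\mathbf x)S(\mathbf x)\le T. \tag{3.7}
$$

In particular, the bracket in equation 3.6 never increases. If $\mu(Y)\le1/2$, it follows that $\Psi'\le\Psi/2$.

Otherwise lemma 3 applies. Then $\operatorname{tr}(M\mathbf B)^q\ge(p\Lambda)^q\ge(p\epsilon)^q$, so the trace makes up at least half of the bracket. By equation 3.7, the trace is multiplied by at most $1-\alpha$, while the mass is multiplied by $1-\beta$. Since $0\le\alpha\le1$,

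$$
\Psi'\le(1-\beta)\Big(1-\frac\alpha2\Big)\Psi\le\Big(1-\frac{\alpha+\beta}2\Big)\Psi.
$$

Taking expectations proves the claim. ∎

We can now prove the main theorem.

**Theorem 1.** *Let $\mathbf A$ be positive semidefinite, let $\pi$ be any distribution on a finite set $X\subset\mathbb R^n$, and let $D\ge\epsilon$ be an upper bound on $\|\mathbf x-\mathbf x'\|_{\mathbf A}^2$ for $\mathbf x,\mathbf x'\in X$. Let $f$ be any level for which $p=\pi\{\mathbf x:F(\mathbf x)\le f\}$ is positive, and let $\delta\in(0,1)$. Then, with probability at least $1-\delta$, the current estimate satisfies $F(\hat{\mathbf v})\le f+\epsilon$ after*

$$
O\Big(\log^2n\,\log\frac{2D}{\epsilon p}+\log n\,\log\frac1\delta\Big) \tag{3.8}
$$

*products. The algorithm does not use $D$, $f$, $p$, or $\delta$.*

**Proof.** Let $E_k$ be the event that no candidate with $F(\mathbf x)\le f$ is removed in the first $k$ rounds. If $E_k$ fails, then $F(\hat{\mathbf v})\le f+\epsilon$ by lemma 1.

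Let $\Psi_k$ be the potential after $k$ rounds. On $E_k$, we have $M\ge p$. Since $E_{k+1}\subseteq E_k$, lemma 5 gives

$$
\mathbb E\big[\Psi_{k+1}\mathbb 1_{E_{k+1}}\big]\le\tfrac{47}{48}\,\mathbb E\big[\Psi_k\mathbb 1_{E_k}\big].
$$

Initially $M=1$ and $\Lambda\le D$, so $\Psi_0\le(n+1)D^q\le(2D)^q$. On $E_k$, we also have $\Psi_k\ge p(p\epsilon)^q\ge(p^2\epsilon)^q$. Therefore

$$
\Pr[E_k]\le e^{-k/48}\Big(\frac{2D}{\epsilon p^2}\Big)^q.
$$

This is at most $\delta$ once $k\ge48\big(q\log(2D/(\epsilon p^2))+\log(1/\delta)\big)$. Each round uses $O(\log n)$ products, and $q=O(\log n)$. ∎

For the uniform prior on $N$ points, theorem 1 matches the best of them with $O(\log^2n\,\log(2ND/\epsilon))$ products. The best candidate need not be close to a minimizer of $F$ over the convex hull of $X$.

**3.5 Sparse Solutions.** Let $F^*$ be the optimal value of equation 1.1, and let $F_s$ be the least value of $F$ on $s$-sparse feasible vectors. If some minimizer is $s$-sparse, then $F_s=F^*$.

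**Theorem 2.** *For every $s\ge1$, with probability at least $1-\delta$, the algorithm of section 2.3 finds a feasible $\hat{\mathbf v}$ with $F(\hat{\mathbf v})\le F_s+\epsilon$ after*

$$
O\Big(s\log^2n\,\log\frac{nW}\epsilon+\log n\,\log\frac1\delta\Big) \tag{3.9}
$$

*products.*

**Proof.** Take an $s$-sparse feasible vector with value $F_s$. Round its elements independently to neighboring grid values, preserving their means. The result $\mathbf x$ is $s$-sparse, and

$$
\mathbb E\,F(\mathbf x)=F_s+\frac12\sum_iA_{ii}\operatorname{Var}(x_i)\le F_s+\frac{nW}{8g^2}\le F_s+\frac\epsilon8.
$$

Hence some $s$-sparse grid point has value at most $f=F_s+\epsilon/8$. By equation 2.5, this level has $p\ge e^{-1}(ng)^{-s}$. Any two feasible vectors satisfy

$$
\|\mathbf x-\mathbf x'\|_{\mathbf A}\le\sum_i\sqrt{A_{ii}}\,\ell_i\le n\sqrt W.
$$

Now apply theorem 1 with $D=n^2W$ and tolerance $\epsilon/2$. ∎

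The estimate in theorem 2 is an average of candidates and may be dense. When the problem has a sparse minimizer, the estimate can be made sparse at the same order of cost.

**Theorem 3.** *Suppose that equation 1.1 has an $s$-sparse minimizer and that $s$ and $\delta$ are given. With probability at least $1-\delta$, an $s$-sparse feasible $\mathbf x$ with $F(\mathbf x)\le F^*+\epsilon$ can be found using the number of products in equation 3.9.*

**Proof.** Rescale the variables so that $\boldsymbol\ell=\mathbf 1$. Then $\|\mathbf A\|\le nW$. Apply theorem 2 with accuracy $\eta=\epsilon^2/(49n^2W)$ and failure probability $\delta/2$. This gives a feasible $\mathbf c$ with $F(\mathbf c)\le F^*+\eta$. Let $X_s$ be the set of $s$-sparse points of the corresponding grid. It contains a point $\mathbf u$ with $F(\mathbf u)\le F^*+\eta$.

If $\mathbf v^*$ is a minimizer, then every feasible $\mathbf v$ satisfies $\frac12\|\mathbf v-\mathbf v^*\|_{\mathbf A}^2\le F(\mathbf v)-F^*$. Hence $\|\mathbf u-\mathbf c\|_{\mathbf A}^2\le8\eta$, and

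$$
\|\mathbf A(\mathbf u-\mathbf c)\|^2\le8nW\eta,\qquad\nabla F(\mathbf c)^T(\mathbf u-\mathbf c)\le F(\mathbf u)-F(\mathbf c)\le\eta. \tag{3.10}
$$

Draw an $n\times d$ standard gaussian matrix $\boldsymbol\Omega$, with $d=O(\log(|X_s|/\delta))$, and compute $\mathbf A\boldsymbol\Omega$. By the lemma of Johnson and Lindenstrauss (1984), with probability at least $1-\delta/2$, the computable quantity

$$
d^{-1/2}\,\|(\mathbf A\boldsymbol\Omega)^T(\mathbf x-\mathbf c)\|
$$

lies between $\frac12$ and $\frac32$ times $\|\mathbf A(\mathbf x-\mathbf c)\|$ for all $\mathbf x\in X_s$. Return the point that minimizes it among those $\mathbf x\in X_s$ with $\nabla F(\mathbf c)^T(\mathbf x-\mathbf c)\le\eta$. By equation 3.10, $\mathbf u$ is eligible, so

$$
\|\mathbf x-\mathbf c\|_{\mathbf A}^2\le\sqrt n\,\|\mathbf A(\mathbf x-\mathbf c)\|\le3\sqrt n\,\|\mathbf A(\mathbf u-\mathbf c)\|\le9n\sqrt{W\eta}.
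$$

Therefore $F(\mathbf x)\le F^*+2\eta+\frac92n\sqrt{W\eta}\le F^*+\epsilon$. Finally, $\log(nW/\eta)=O(\log(nW/\epsilon))$ and $\log|X_s|=O(s\log(nW/\epsilon))$. ∎

**Remark.** There are finitely many supports of size at most $s$. If $\epsilon$ is below the smallest positive difference between their optimal values and $F^*$, then the support of $\mathbf x$ carries an exact minimizer. The corresponding columns of $\mathbf A$ determine that minimizer and verify its Karush-Kuhn-Tucker conditions, at the cost of $s$ more products.

## 4 Lower Bounds

In this section, we show that theorem 2 needs both randomization and a quadratic objective, and that its dependence on $s$ is optimal. We write $\mathbf e_i$ for the coordinate vectors.

**4.1 Deterministic Algorithms.** We use a resisting oracle (Nemirovski & Yudin, 1983) whose answers reveal only a few coordinates. It rests on a determinant argument like the one used to construct barycentric spanners (Awerbuch & Kleinberg, 2004).

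**Lemma 6.** *Let subspaces $V_1\subset V_2\subset\cdots$ of $\mathbb R^n$, with $\dim V_t=t$, be presented one at a time. On seeing $V_t$, one can choose a set $U_t\supseteq U_{t-1}$ of at most $2t$ coordinates and a vector $\mathbf g_t$ supported on $U_t$ such that*

$$
\|\mathbf g_t\|^2\le n^3,\qquad\mathbf g_t^T\mathbf v=\mathbf 1^T\mathbf v\quad\text{for all }\mathbf v\in V_t.
$$

**Proof.** Let the columns of $\mathbf Q$ be an orthonormal basis of the current subspace, and let $\mathbf r_i^T$ be its rows. For the current set $U$, put $\boldsymbol\Gamma=\sum_{i\in U}\mathbf r_i\mathbf r_i^T$. Since $\boldsymbol\Gamma\preceq\mathbf I$, we always have $\det\boldsymbol\Gamma\le1$. We start with the zero subspace, the empty set, and determinant one.

When a new basis vector arrives, subtract a combination of the old ones so that the result $\mathbf y$ is orthogonal to them on the coordinates in $U$. Replacing the new basis vector by $\mathbf y$ does not change the determinant. Since $\|\mathbf y\|\ge1$, some coordinate has $y_i^2\ge1/n$. Add $i$ to $U$ if it is not already there. In either case, the new determinant is at least $y_i^2$ times the old one, so it falls by a factor of at most $n$.

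Next, as long as some $i\notin U$ has $\mathbf r_i^T\boldsymbol\Gamma^{-1}\mathbf r_i>n$, add $i$ to $U$. Each such addition multiplies the determinant by more than $n$. There are therefore at most $t$ of them in the first $t$ stages, and $|U_t|\le2t$.

At the end of a stage,

$$
\operatorname{tr}\boldsymbol\Gamma^{-1}=\sum_{i=1}^n\mathbf r_i^T\boldsymbol\Gamma^{-1}\mathbf r_i\le n^2.
$$

Let $\mathbf g_t$ agree with $\mathbf Q\boldsymbol\Gamma^{-1}\mathbf Q^T\mathbf 1$ on $U_t$ and vanish elsewhere. Then $\mathbf Q^T\mathbf g_t=\mathbf Q^T\mathbf 1$ and $\|\mathbf g_t\|^2=\mathbf 1^T\mathbf Q\boldsymbol\Gamma^{-1}\mathbf Q^T\mathbf 1\le n^3$. ∎

**Theorem 4.** *Let $\mathbf b=-\mathbf 1$ and $\boldsymbol\ell=\mathbf 1$. For every deterministic algorithm that uses at most $(n-3)/2$ products, there is a positive semidefinite $\mathbf A$ with elements in $[0,2]$ such that equation 1.1 has a 1-sparse minimizer and the output satisfies $F(\hat{\mathbf v})\ge F^*+1/(2n^5)$.*

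**Proof.** Treat the output as one more query, and apply lemma 6 to the successive spans of the queries. Put

$$
\mathbf g_0=\mathbf 0,\qquad\mathbf d_j=\mathbf g_j-\mathbf g_{j-1},\qquad\eta=\frac1{2n^4}.
$$

When the queries so far span $V_t$, answer the latest one using

$$
\mathbf A_t=\mathbf 1\mathbf 1^T+\eta\sum_{j\le t}\mathbf d_j\mathbf d_j^T. \tag{4.1}
$$

Each $\mathbf d_j$ is orthogonal to $V_{j-1}$, so all answers agree with the final matrix $\mathbf A=\mathbf A_t$, for which $2t\le n-1$. The second term of equation 4.1 is positive semidefinite with trace at most $4n^3t\eta\le1$. The elements of $\mathbf A$ therefore lie in $[0,2]$. The objective is

$$
F(\mathbf v)=-\frac12+\frac12(1-\mathbf 1^T\mathbf v)^2+\frac\eta2\sum_{j\le t}(\mathbf d_j^T\mathbf v)^2.
$$

Some coordinate $i$ lies outside $U_t$, and $\mathbf e_i$ attains $F^*=-1/2$.

If $t=0$, the output is zero and has error $1/2$. Otherwise, let $\omega=\mathbf 1^T\hat{\mathbf v}$. Since $\hat{\mathbf v}\in V_t$, we have $\sum_j\mathbf d_j^T\hat{\mathbf v}=\mathbf g_t^T\hat{\mathbf v}=\omega$. Hence

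$$
F(\hat{\mathbf v})-F^*\ge\frac{(1-\omega)^2}2+\frac{\eta\,\omega^2}{2t}\ge\frac\eta{2(t+\eta)}\ge\frac\eta n.\qquad∎
$$

On these instances $\mathbf A^-=\mathbf 0$, so equation 1.2 uses one product per iteration. Theorem 4 therefore applies to it from any fixed starting point.

**4.2 Objectives That Are Not Quadratic.** For a general convex function, a gradient may describe only one of many obstacles. The construction below uses a locally smoothed maximum, in the manner of Guzmán and Nemirovski (2015).

**Theorem 5.** *For every randomized algorithm that makes $k$ queries for values and gradients, there is a convex function $\Phi\ge0$ with the following properties. It vanishes at a coordinate vector, its gradient is $101n^8$-Lipschitz, and the output $\hat{\mathbf v}\in[0,1]^n$ satisfies $\Phi(\hat{\mathbf v})\le1/8$ with probability at most $(k+3)/n$.*

**Proof.** We may assume that $k\le n-3$. Draw an index $i^*$ uniformly, and independently draw $\tau_1,\dots,\tau_n$ uniformly from $[1,2]$. Let $t_0(\mathbf v)=0$, $t_j(\mathbf v)=10nv_j-\tau_j$, and $\eta=n^{-6}$. Define

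$$
\Phi(\mathbf v)=\frac12(1-\mathbf 1^T\mathbf v)^2+\max_{\boldsymbol\nu}\Big[\sum_j\nu_jt_j(\mathbf v)+\frac\eta2\big(1-\|\boldsymbol\nu\|^2\big)\Big], \tag{4.2}
$$

where $\boldsymbol\nu$ ranges over distributions on $\{0,\dots,n\}\setminus\{i^*\}$.

The second term is convex, has a $(100n^2/\eta)$-Lipschitz gradient, and is at least $\max_{j\ne i^*}t_j\ge0$. Its maximizer gives no weight to a piece $t_j$ that is $\eta$ or more below the largest. Such pieces affect neither the value nor the gradient. In particular, $\Phi(\mathbf e_{i^*})=0$.

If $\Phi(\mathbf v)\le1/8$, then $\mathbf 1^T\mathbf v\ge1/2$ and $v_j<1/(4n)$ for all $j\ne i^*$. The largest element of $\mathbf v$ then identifies $i^*$.

Now run the algorithm against the following simulation. At each query, reveal the as yet unrevealed index $j\in\{1,\dots,n\}$ with the largest $t_j$, together with $\tau_j$. Answer using equation 4.2 with $\boldsymbol\nu$ supported on $0$ and the revealed indices. This simulation does not depend on $i^*$. The probability that $i^*$ is revealed, or is the first index at which the output is largest, is thus at most $(k+1)/n$.

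If $i^*$ is not revealed, the simulated answers are correct unless, at some query, two unrevealed pieces are within $\eta$ of each other. Given the past, the unrevealed $\tau_j$ are independent and uniform on intervals with right endpoint 2. Except on an event of probability $1/n$, all $\tau_j\le2-n^{-2}$, in which case these intervals always have length at least $n^{-2}$. Whenever they do, a given pair of pieces is within $\eta$ with conditional probability at most $2\eta n^2$. A union bound over at most $n$ queries and $n^2/2$ pairs contributes another $1/n$.

The success probability, averaged over $i^*$ and the $\tau_j$, is therefore at most $(k+3)/n$. The same bound holds for some fixed choice of them. ∎

**4.3 Dependence on the Sparsity.** The last bound adapts the Wishart argument of Braverman, Hazan, Simchowitz, and Woodworth (2020) for linear systems. We include a proof in the form needed here.

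**Theorem 6.** *For all $n\ge s\ge20$, there are $\boldsymbol\ell$, $W$, and $\epsilon$ with $W/\epsilon=O(s^{10})$ for which the following holds. Every randomized algorithm that uses at most $s/2-2$ products has error greater than $\epsilon$, with probability at least $0.9$, on some instance of equation 1.1 with an $s$-sparse minimizer.*

**Proof.** By padding with zeros, we may take $n=s$. Let $\mathbf A=\mathbf H\mathbf H^T$, where $\mathbf H$ is an $s\times s$ standard gaussian matrix, and let $\phi(\mathbf x)=\frac12\mathbf x^T\mathbf A\mathbf x-\mathbf e_1^T\mathbf x$.

Each diagonal element of $\mathbf A^{-1}$ is the reciprocal of a $\chi_1^2$ variable, and $\mathbb E\operatorname{tr}\mathbf A=s^2$. With probability at least $0.98$, therefore,

$$
\operatorname{tr}\mathbf A^{-1}\le K:=10^4s^3,\qquad\operatorname{tr}\mathbf A\le100s^2. \tag{4.3}
$$

On this event, the substitution $\mathbf v=\mathbf x+K\mathbf 1$ turns the unconstrained minimization of $\phi$ into an instance of equation 1.1 with $\boldsymbol\ell=2K\mathbf 1$ and $W=400s^2K^2$. Computing its vector $\mathbf b$ costs one product, and we count the output $\hat{\mathbf v}-K\mathbf 1$ as another. There are then at most $s/2$ queries, which we may take to be orthonormal.

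Let $V$ be the span of the queries so far, let $d=s-\dim V$, and let $\mathbf u$ be the gradient of $\phi$ at its minimizer over $V$. Then $\mathbf u\in V^\perp$, and initially $\|\mathbf u\|=1$. We claim that, given the past, the Schur complement $\mathbf S$ of $\mathbf A$ on $V^\perp$ is a $d$-dimensional Wishart matrix with $d$ degrees of freedom.

The claim holds initially. The answer to the next query $\mathbf t\in V^\perp$ reveals only $\mathbf S\mathbf t$. By rotational invariance and the Bartlett decomposition,

$$
\mathbf S\mathbf t=\sigma^2\mathbf t+\sigma\boldsymbol\xi,
$$

where $\sigma^2\sim\chi_d^2$ and $\boldsymbol\xi$ is standard gaussian in the remaining $d-1$ dimensions. These variables and the new Schur complement are mutually independent, and the latter is again Wishart. This proves the claim by induction.

Write $\mathbf u=a\mathbf t+\mathbf u_\perp$. The new gradient is

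$$
\mathbf u'=\mathbf u-\frac a{\sigma^2}\,\mathbf S\mathbf t=\mathbf u_\perp-\frac a\sigma\,\boldsymbol\xi.
$$

The inequality in the appendix, followed by Jensen's inequality in $\sigma^2$, gives

$$
\mathbb E\,\frac1{\|\mathbf u'\|^2}\le\mathbb E\,\frac{\sigma^2}{(d-5)a^2+\sigma^2\|\mathbf u_\perp\|^2}\le\frac d{d-5}\cdot\frac1{\|\mathbf u\|^2}.
$$

Since $d>s/2\ge10$, each factor is at most $1+20/s$. At the end, $\mathbb E\|\mathbf u\|^{-2}\le e^{10}$, so $\|\mathbf u\|^2\ge e^{-10}/100$ with probability at least $0.99$.

The output lies in $V$, so its error is at least $\frac12\mathbf u^T\mathbf A^{-1}\mathbf u\ge\|\mathbf u\|^2/(2\operatorname{tr}\mathbf A)$. With probability at least $0.97$, equation 4.3 holds and this error exceeds $\epsilon=e^{-10}/(4\cdot10^4s^2)$. Averaging over the matrices that satisfy equation 4.3 completes the proof. ∎

## 5 Applications

We now state what the results say about the two applications considered by Sha et al. (2007) and about some related problems.

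**5.1 Acoustic Time Delay Estimation.** In nonnegative deconvolution, the variables are the amplitudes of $n$ possible delays, and $\mathbf A$ is the autocorrelation matrix of the source. Refining the grid of delays makes neighboring columns nearly equal, which ruins bounds based on conditioning or incoherence.

By theorem 2, $O(s\log^3n)$ products suffice to match the best fit by $s$ echoes, up to an error $W/\operatorname{poly}(n)$. The echoes may be arbitrarily close together. The statement also holds in the presence of noise, when the exact minimizer need not be sparse.

**5.2 Large Margin Classification.** Without a bias term, the dual problem for a soft margin classifier is equation 1.1 with $\mathbf b=-\mathbf 1$ and $\ell_i=C$. For a kernel bounded by one and a classifier with $s$ support vectors, theorem 3 uses $O(s\log^2n\,\log(nC^2/\epsilon))$ products with the kernel matrix. Neither the margin nor the dimension of the feature space appears.

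Methods that read individual columns, as working set methods do, cannot achieve this bound. For a hidden pair $i\ne j$, take $C=1$ and

$$
\mathbf A=\mathbf I+\mathbf 1\mathbf 1^T-\mathbf e_i\mathbf e_j^T-\mathbf e_j\mathbf e_i^T.
$$

Then

$$
2F(\mathbf v)+1=(1-\mathbf 1^T\mathbf v)^2+(v_i-v_j)^2+\sum_{k\ne i,j}v_k^2,
$$

so the minimizer is $(\mathbf e_i+\mathbf e_j)/2$. Any vector with error at most $1/(100n)$ has its two largest elements at $i$ and $j$. Locating a random pair requires $\Omega(n)$ columns or $\Omega(n^2)$ elements of $\mathbf A$.

**5.3 Other Structured Solutions.** The Lasso reduces to NQP by splitting each variable into positive and negative parts. Theorems 2 and 3 therefore hold for it with any design matrix.

Theorem 1 also covers structure other than sparsity. Let $F$ be a convex quadratic on the positive semidefinite $d\times d$ matrices of trace at most one, with gradient norm at most $W$ on that set. The matrices of rank at most $r$ have the form $\mathbf U\mathbf U^T$, with $\mathbf U$ in the unit ball of $\mathbb R^{dr}$. Taking a net of this ball as the candidates, we match the best such matrix to within $\epsilon$ after $O(dr\log^2d\,\log(2W/\epsilon))$ gradients, although the problem has order $d^2$ variables.

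## 6 Summary and Discussion

We have shown that, at sufficiently small inverse polynomial accuracy, the randomized matrix-vector complexity of NQP with an $s$-sparse solution is $s$, up to powers of $\log n$. The expectation that sparse problems should need few gradients is therefore correct, with no assumption on the matrix beyond convexity. It depends on two things: the algorithm must randomize, and it must exploit the fact that the objective is quadratic. If either is dropped, the complexity for $s=1$ rises from polylogarithmic to linear in $n$.

The main limitation is computational. Our updates enumerate the candidates, so they do not improve the running time when $\mathbf A$ is given explicitly. We do not know whether a number of products polynomial in $s$ and $\log(nW/\epsilon)$ can be achieved in polynomial time. By theorem 2, any obstruction must be computational, since the necessary information is present in the products. It also remains open whether the factor $\log^2n$ can be removed, and whether $s$ and $\log(1/\epsilon)$ must multiply or can be made to add.

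## Appendix: An Inverse Moment Bound

The proof of theorem 6 uses the following known inequality. If $\boldsymbol\xi$ is standard gaussian in $\mathbb R^k$ with $k\ge5$, then for every vector $\mathbf a$,

$$
\mathbb E\,\|\mathbf a+\boldsymbol\xi\|^{-2}\le\frac1{k-4+\|\mathbf a\|^2}.
$$

To verify it, recall that $\|\mathbf a+\boldsymbol\xi\|^2$ is distributed as $\chi^2_{k+2J}$, where $J$ is Poisson with mean $\|\mathbf a\|^2/2$. The left side thus equals $I=\mathbb E\,(k-2+2J)^{-1}$. The Poisson identity $\mathbb E[J\psi(J)]=\mathbb E[J]\,\mathbb E[\psi(J+1)]$ gives

$$
1=\mathbb E\,\frac{k-4}{k-4+2J}+\mathbb E\,\frac{2J}{k-4+2J}\ge(k-4)\,I+\|\mathbf a\|^2I.
$$
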